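# Mismatch at the Cut: An Exact First-Order Error Floor for Asynchronous Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous split federated learning (SFL), the top model weights clients by their share of server updates, while the bottom model weights them through aggregation. Existing bounds charge such weighting errors a residual that is quadratic in the data heterogeneity $\varepsilon$. We show that, at a ReLU split layer, a disagreement between the two weightings has a cost linear in $\varepsilon$. Near a nondegenerate minimum, the excess loss rises to $\frac{\varepsilon}{2}\sum_j|\delta_j|$ to leading order, where $\delta_j$ is the disagreement of the two partitions about the gain of split-layer neuron $j$. This value does not depend on the learning rate, the batch size, or the Hessian. We determine the curve along which it is reached, and prove that the mean-square gradient is $\Omega(\varepsilon^2/\eta)$ at learning rate $\eta$. A simple aggregation rule removes the floor. For a fixed schedule, it is the only rule that does so for all data, up to a common factor.

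**Index Terms:** Split Federated Learning, Asynchronous Training, Rescaling Symmetry, Error Floor.

## I. Introduction

Split federated learning lets edge devices train a network that is too large for any one of them [2]. Each client keeps a bottom model, a parameter server (PS) keeps the top model, and the two exchange activations and gradients at a split layer. Since devices differ in speed, recent systems let the PS proceed without waiting for every client [1], [4].

Asynchrony gives the two partitions different views of the clients. In their analysis of CoASFL, Cheng et al. [1] introduce two weight vectors: $\pi$ for the clients' contributions to the top model, and $\rho$ for their contributions to the bottom model. Their bound measures each vector separately against the uniform one. If client gradients differ by $O(\varepsilon)$, it leaves a residual $O(\varepsilon^2)$, as do the bounds for unequal local work in federated learning [6] and for biased stochastic gradient descent (SGD) [7].

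We ask a different question: *what does it cost that $\pi$ and $\rho$ differ from each other?* Analyses based on global smoothness suggest that there is no separate cost. However, a ReLU neuron at the split layer can be scaled up on one side and down on the other without changing any prediction, and smoothness is not uniform along this direction. We find that the mismatch drives training along exactly this direction. Our contributions are the following.

- We derive the leading-order loss curve of asynchronous SFL with local updates, activation merging, and general aggregation weights. It rises to an explicit floor of order $\varepsilon$ (Theorem 1).
- We prove that reducing the learning rate does not remove the effect, and that the mean-square gradient is at least of order $\varepsilon^2/\eta$ (Theorem 2).
- We show that $\rho=\pi$ is necessary and sufficient for avoiding the floor on all data (Corollary 1). In particular, debiasing only one partition can raise the error from $O(\varepsilon^2)$ to $\Theta(\varepsilon)$.

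Section II describes the model and the mechanism, and Section III gives the aggregation rule. Section IV proves the main results, which Section V applies to an explicit network. Section VI discusses earlier work, and Section VII concludes.

## II. Background and Motivation

### A. Asynchronous Split Federated Learning

There are $N$ clients and a model $w=[w_{\rm b},w_{\rm p}]$ with sample loss $\ell(x;w)$. Fix distributions $P_1,\dots,P_N$ with average $P$, and let
$$F_i(w)=\mathbb E_{P_i}\ell(x;w),\qquad F(w)=\mathbb E_P\ell(x;w).$$
Client $i$ samples from $(1-\varepsilon)P+\varepsilon P_i$. Thus $\varepsilon\in[0,1]$ sets the non-IID level, and the balanced objective $F$ does not depend on it.

The *schedule* of a round consists of nonempty client sets $S^1,S^2,\dots$, finite in number, and aggregation weights $A_i\ge0$. Let $\tau_i$ count the sets containing $i$. In round $h$, all clients start from $w_{\rm b}^h$. At step $k$, each $i\in S^k$ draws $B$ fresh independent samples. Let $[g_{{\rm b},i},g_{{\rm p},i}]$ be the gradient of their mean loss at its own bottom model and the current top model. The updates are
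$$w_{{\rm b},i}\leftarrow w_{{\rm b},i}-\eta g_{{\rm b},i}\quad(i\in S^k),\qquad w_{\rm p}\leftarrow w_{\rm p}-\frac{\eta}{|S^k|}\sum_{i\in S^k}g_{{\rm p},i}.$$
The round ends with
$$w_{\rm b}^{h+1}=w_{\rm b}^h+\sum_iA_i\,(w_{{\rm b},i}-w_{\rm b}^h).$$
When $\sum_iA_i=1$, these are the update equations of [1].

Schedules are drawn i.i.d. from a finite set, independently of the samples. A fixed schedule is a special case. Define probability vectors $\rho,\pi$ and normalizers $\gamma,R$, assumed positive, by
$$\gamma\rho_i=\mathbb E[A_i\tau_i],\qquad R\pi_i=\mathbb E\sum_k\frac{\mathbf 1\{i\in S^k\}}{|S^k|}.\tag{1}$$

### B. Characterization of Weight Mismatch

Suppose that the split layer has $m$ ReLU neurons. Neuron $j$ has incoming weights and bias $u_j$ in the bottom model, and outgoing weights $v_j$ in the top model. The loss is invariant under $(u_j,v_j)\mapsto(su_j,v_j/s)$ for $s>0$. Differentiating in $s$ at a minimum $w^*$ of $F$ gives the known identity [9]
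$$q_{ij}:=\langle u_j^*,\nabla_{u_j}F_i(w^*)\rangle=\langle v_j^*,\nabla_{v_j}F_i(w^*)\rangle .$$
This is the derivative of $F_i$ with respect to the log-gain of neuron $j$. We define the *gain disagreement* as
$$\delta_j=\sum_i(\pi_i-\rho_i)\,q_{ij}.\tag{2}$$

### C. Discussion

The following picture is heuristic and is not used in the proofs. If $\delta_j>0$, the bottom model prefers a larger gain than the top model. Then $u_j$ grows and $v_j$ shrinks, with little change in the predictions. The effective learning rate of $v_j$ is proportional to $\eta\|u_j\|^2$, so it grows too.

The drift stops when gradient noise inflates $\|v_j\|^2$ as fast as the disagreement deflates it. This requires an effective learning rate of order $\varepsilon$, whatever $\eta$ is. The noise at that rate produces an excess loss of order $\varepsilon$.

## III. Aggregation Design

The discussion suggests making the partitions agree with each other. At the end of a round, the PS can set
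$$A_i=\frac1{N\tau_i}\sum_{k:\,i\in S^k}\frac1{|S^k|},\tag{3}$$
with $A_i=0$ if $\tau_i=0$. We call this *matched aggregation*.

By (1), this rule and its constant multiples give $\rho=\pi$ for every schedule distribution. Conversely, for a fixed schedule, $\rho=\pi$ forces the weights of the participating clients to be proportional to (3). The rule needs two counters per client and no label information. Without merging, it is uniform averaging of the clients' updates.

## IV. Convergence Analysis

We work near a minimum $w^*$ under three assumptions.

**Assumption 1** *(Rescaling Symmetry).* There are $m\ge0$ pairs of parameter blocks $u_j$ in $w_{\rm b}$ and $v_j$ in $w_{\rm p}$, all disjoint. For each $j$ and $s>0$, the loss $\ell(x;\cdot)$ is invariant under $(u_j,v_j)\mapsto(su_j,v_j/s)$.

**Assumption 2** *(Local Regularity).* In a neighborhood of $w^*$, each $F_i$ is $C^3$. At each point of this neighborhood, $\nabla\ell(x;w)$ exists almost surely, is bounded by a common constant, and satisfies $\mathbb E_{P_i}\nabla\ell=\nabla F_i$. The matrix $\mathbb E_P[\nabla\ell\,\nabla\ell^\top]$ is Lipschitz there.

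**Assumption 3** *(Nondegenerate Noisy Minimum).* We have $\nabla F(w^*)=0$ and $u_j^*,v_j^*\neq0$. The Hessian $\nabla^2F(w^*)$ is positive semidefinite, and its kernel is spanned by the $m$ rescaling directions $(u_j^*,-v_j^*)$. The moments $\mathbb E_P\|\nabla_{u_j}\ell\|^2$ and $\mathbb E_P\|\nabla_{v_j}\ell\|^2$ are positive at $w^*$.

Fix $t_0>0$. Constants $c,C>0$ and $O(\cdot)$ may depend on $t_0$, $\ell$, the $P_i$, $w^*$, $B$, and the schedule distribution. They never depend on $\varepsilon$, $\eta$, or the number of rounds $H\ge3$. We write $\mathbb E_h$ for expectation given the history before round $h$, $\Delta$ for the change over that round, and $\odot$ for the entrywise product.

Let $\chi=1$ if $m\ge1$ and $\pi\ne\rho$, and $\chi=0$ otherwise. With gradients evaluated at $w^*$, define
$$n_{\rm b}=\frac{\mathbb E\sum_iA_i^2\tau_i}{B\gamma^2},\qquad n_{\rm p}=\frac{\mathbb E\sum_k|S^k|^{-1}}{BR^2},$$
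$$\kappa_j^+=\gamma Rn_{\rm p}\frac{\mathbb E_P\|\nabla_{v_j}\ell\|^2}{\|u_j^*\|^2},\qquad \kappa_j^-=\gamma Rn_{\rm b}\frac{\mathbb E_P\|\nabla_{u_j}\ell\|^2}{\|v_j^*\|^2}.$$
Set $\kappa_j=\kappa_j^+$ if $\delta_j\ge0$, and $\kappa_j=\kappa_j^-$ otherwise. The loss curve that we will establish is
$$\mathcal E(t)=\frac\varepsilon2\sum_{j=1}^m|\delta_j|\,\bigl(1-\exp(-\kappa_jt)\bigr).\tag{4}$$

### A. Dynamics of One Round

The algorithm commutes with orthogonal maps inside each $u_j$ and $v_j$, and with translations of the other parameters. We may therefore assume that every coordinate $w_e^*$ is positive. Put $(\gamma_e,n_e)=(\gamma,n_{\rm b})$ for bottom coordinates and $(R,n_{\rm p})$ for top coordinates. Define
$$y_e=\log\frac{w_e}{w_e^*},\qquad p_e=\frac{w_e^2}{\eta\gamma_e},\qquad\lambda=\max_e\frac1{p_e}.$$
Here $1/p_e$ is the effective learning rate of coordinate $e$.

Let $f_i(y)=F_i(w)-F(w^*)$, $f(y)=F(w)-F(w^*)$, and $Q=\nabla^2f(0)$. Let $b_j$ equal $+1$ on $u_j$, $-1$ on $v_j$, and $0$ elsewhere. Then $\ker Q=\operatorname{span}\{b_j\}$, and every $f_i$ is invariant under translation by $\ker Q$. The distance $D=\operatorname{dist}(y,\ker Q)$ is comparable to $\|Qy\|$.

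Define the round gradient $G$ by $w_e^{h+1}=w_e^h(1-G_e/p_e)$. Squaring gives the exact recursion
$$\Delta p_e=-2G_e+G_e^2/p_e.\tag{5}$$

**Lemma 1.** *Let $\sigma_e^2=n_e(w_e^*)^2\,\mathbb E_P(\partial_e\ell(x;w^*))^2$. If $D,\lambda\le c$ at the start of a round, then $\|G\|\le C$ and*
$$\mathbb E_hG=\nabla f(y)+\varepsilon a(y)+O\bigl(\lambda(D+\varepsilon+\lambda)\bigr),\tag{6}$$
$$\mathbb E_hG_e^2=\sigma_e^2+O(D+\varepsilon+\lambda).\tag{7}$$
*Here $a(y)$ is bounded, and $\langle b_j,a(y)\rangle=-\delta_j+O(\chi D)$.*

*Proof.* Condition on the schedule. Let $w$ be the model at the start of the round, and write each model at which a gradient is taken as $w\odot\omega$.

The vector $w'\odot\nabla\ell(x;w')$ is invariant under rescaling of $w'$. By Assumption 2, it is therefore bounded whenever $w'$ has small $D$. Induction over the steps of the round gives $\omega=\mathbf 1+O(\lambda)$, and shows that all scaled batch gradients $w\odot g$ are bounded. Now $G_e$ is the sum of their $e$-th entries, with coefficients $A_i/\gamma$ on the bottom and $1/(R|S^k|)$ on the top. Hence $\|G\|\le C$.

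Given all earlier batches, a scaled gradient of client $i$ has mean
$$\psi_i(\omega)=\omega^{-1}\odot\nabla\bigl[f+\varepsilon(f_i-f)\bigr](y+\log\omega).$$
This function has bounded first and second derivatives, and $\psi_i(\mathbf 1)=O(D+\varepsilon)$. Every conditional mean is thus $O(D+\varepsilon+\lambda)$, which gives $\mathbb E(\omega-\mathbf 1)=O(\lambda(D+\varepsilon+\lambda))$. By Taylor expansion,
$$\mathbb E\psi_i(\omega)=\psi_i(\mathbf 1)+O\bigl(\lambda(D+\varepsilon+\lambda)\bigr).$$
Summing and averaging over the schedule proves (6). The bias is $a_e=\sum_i\rho_i\partial_e(f_i-f)$ on the bottom, and the same expression with $\pi$ on the top.

Invariance gives $\sum_{e\in u_j}\partial_ef_i=\sum_{e\in v_j}\partial_ef_i=q_{ij}+O(D)$. Therefore
$$\langle b_j,a\rangle=\sum_i(\rho_i-\pi_i)\sum_{e\in u_j}\partial_ef_i=-\delta_j+O(\chi D).$$

Finally, the centered scaled gradients are martingale differences. Each has $e$-th conditional variance $(w_e^*)^2\mathbb E_P(\partial_e\ell(x;w^*))^2/B+O(D+\varepsilon+\lambda)$. Adding these with the squared coefficients proves (7). ∎

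### B. Confinement Near the Minimum

The effective learning rates will differ by unbounded factors, so we need a stability estimate that is uniform in their ratios. In this subsection, $Q$ is any symmetric positive semidefinite matrix and constants depend only on $Q$. We write $p=\bar p\odot\exp(2y)$ for a fixed positive vector $\bar p$.

For $g\in\ker Q$, let $p^g=\bar p\odot\exp(2g)$, and define
$$V(p)=\min_{g\in\ker Q}\sum_e\Bigl[p_e\log\frac{p_e}{p_e^g}-p_e+p_e^g\Bigr].$$
The sum is strictly convex and coercive in $g$. Let $z=y-g$ at its minimizer. Then
$$\|z\|\le C\|Qy\|,\qquad 0\le V(p)\le C\|p\|_\infty\|Qy\|^2\ \text{ if }\|Qy\|\le1.\tag{8}$$

To see this, note that optimality gives $p-p^g\perp\ker Q$, and that $p-p^g$ has the same sign pattern as $z$. Every nonzero vector in the closed cone of this pattern has positive inner product with $p-p^g$. The cone therefore meets $\ker Q$ only at zero. Compactness over the finitely many patterns gives $\|z\|\le C\|Qz\|=C\|Qy\|$. The second bound follows from $V=\sum_ep_e(2z_e-1+\exp(-2z_e))$.

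**Lemma 2.** *There are $c_Q,C_Q>0$ with the following property. Let $p^0,\dots,p^n$ have all entries at least $1/c_Q$, and suppose that*
$$\|p^{h+1}-p^h+2Qy^h\|\le\beta+c_Q\|Qy^h\|\qquad(h<n),\tag{9}$$
*where $0<\beta\le c_Q$ and $\|Qy^0\|\le c_Q$. Then $\|Qy^h\|\le C_Q(\beta+\|Qy^0\|)$ for all $h\le n$. Moreover, $\|Qy^h\|\le C_Q\beta$ once $h\ge C_Q\|p^0\|_\infty\log(2/\beta)$.*

*Proof.* We use induction on the dimension, with dimension zero being trivial. The constant $c_Q$ is chosen last.

Write $\nu_h=\|Qy^h\|$. Keeping $g$ fixed for one step and using $\log(1+t)\le t$, we get
$$\Delta V\le2\langle z,\Delta p\rangle+\sum_e\frac{(\Delta p_e)^2}{p_e}\le-c\nu_h^2+C\beta^2.\tag{10}$$
The second inequality uses (8), (9), $z^\top Qz\ge c\nu_h^2$, and the smallness of $c_Q$.

Suppose that $\nu_{h_1}\le r$, where $C_*\beta\le r\le C_*c_Q$ and $C_*$ is a large constant. Let $h_2$ be the first later time with $\nu_{h_2}\le r/2$, or $n$ if there is none. Put $T=h_2-h_1$ and $M=\|p^{h_1}\|_\infty$. Summing (10) gives
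$$(T-1)\frac{r^2}4\le\sum_{h_1\le h<h_2}\nu_h^2\le C(Mr^2+T\beta^2).$$
For large $C_*$, this forces $T\le CM$. Cauchy–Schwarz then gives $\sum\nu_h\le CMr$, and (9) yields
$$\|p^h-p^{h_1}\|\le CMr\qquad(h_1\le h\le h_2).\tag{11}$$

Choose a coordinate with $p_e^{h_1}=M$. By (11), its $y_e$ changes by $O(r)$ in this window. Delete it from $y^h-y^{h_1}$ to obtain $y'$, and let $Q'$ be the corresponding principal submatrix. Then
$$Qy^h=Q(y',0)+O(r),\qquad\|Q(y',0)\|^2\le\|Q\|\,y'^\top Q'y'\le C\|Q'y'\|^2.$$
For small $c_Q$, the remaining coordinates therefore satisfy the hypotheses for $Q'$, with $\beta'=Cr$ and initial value $y'=0$. By induction $\|Q'y'\|\le Cr$. Hence $\nu_h\le Cr$ throughout the window.

Apply this to consecutive windows with $r_k=\max(2^{-k}\nu_0,C_*\beta)$. This proves the first claim. There are $O(\log(2/\beta))$ windows with $r_k>C_*\beta$. By (11), $\|p\|_\infty$ grows over them by a factor of at most $\prod_k(1+Cr_k)\le C$. Each thus has length at most $C\|p^0\|_\infty$, which proves the second claim. ∎

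### C. The Error Floor

Write $L=\log H$ and $\Lambda=\chi\varepsilon+\eta L$.

**Theorem 1.** *Under Assumptions 1–3, there are $c_0,C>0$ such that the following holds. Suppose that*
$$\|w^0-w^*\|\le c_0,\qquad\varepsilon\le c_0,\qquad\Lambda L\le c_0,\qquad\eta^2H\ge t_0.$$
*Then, with probability at least $1-1/H$,*
$$\left|\frac1H\sum_{h=0}^{H-1}\Bigl[F(w^h)-F(w^*)-\mathcal E(\eta^2h)\Bigr]\right|\le C\Bigl[\chi(\varepsilon L)^{3/2}+\varepsilon^2+\eta L^2\Bigr].\tag{12}$$

*Proof.* Fix a small $r_0$ such that $D\le2r_0$ is within the range of Lemma 1 and (8), and implies
$$cD^2\le f\le CD^2,\qquad2\|\nabla f(y)-Qy\|\le c_Q\|Qy\|.$$
Let $K$ be a large constant, fixed in Step 2, and choose $c_0$ afterwards. Until $K$ is fixed, dependence on it is shown explicitly.

Let $n$ be the first round with $D>r_0$ or $\lambda>K\Lambda$, capped at $H$. A round changes $y$ by $O(\lambda)$ and $p$ by $O(1)$. Thus $D\le2r_0$ and $\lambda\le2K\Lambda$ for all $h\le n$.

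Put $\xi^h=\Delta p-\mathbb E_h\Delta p$ for $h<n$, and $\xi^h=0$ afterwards. For $\alpha\in\{\Lambda,\eta^2\}$, define
$$Z_\alpha^0=0,\qquad Z_\alpha^{h+1}=(1-\alpha)Z_\alpha^h+\xi^h.$$
For $h<n$, this gives
$$\Delta(p-Z_\alpha)=\mathbb E_h\Delta p+\alpha Z_\alpha^h.\tag{13}$$
The $\xi^h$ are bounded, and $\sum_k(1-\alpha)^{2k}\le1/\alpha$. Before time $n$, the increments of $V$ and $f$ are $O(1)$ and $O(K\Lambda)$, respectively. By Azuma's inequality and a union bound, with probability at least $1-1/H$ the following hold for all $h\le H$:

- $\|Z_\alpha^h\|\le C\sqrt{L/\alpha}$ for both values of $\alpha$;
- the martingale parts of $V$ and $f$, stopped at $n$, have size at most $C\sqrt{HL}$ and $CK\Lambda\sqrt{HL}$.

We work on this event.

*Step 1: distance to the minimum.* Let $\tilde p=p-Z_\Lambda$, with log coordinates $\tilde y$. For $h\le n$, we have $\tilde y=y+O(K\sqrt{\Lambda L})$, and all entries of $\tilde p$ are at least $1/(4K\Lambda)$. Equations (5) and (6) give
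$$\mathbb E_h\Delta p=-2\nabla f(y)+O(\varepsilon+\lambda).\tag{14}$$
By (13), $\tilde p$ satisfies (9) with $\beta=CK(\varepsilon+\sqrt{\Lambda L})$. Also $\|p^0\|_\infty\le C/\eta$, and $\log(2/\beta)\le CL$ because $\beta\ge\sqrt\eta$. Lemma 2 gives $D<r_0$ for all $h\le n$, and
$$D\le r:=C\beta\qquad\text{for }h_0\le h\le n,\quad h_0=\lceil CL/\eta\rceil.\tag{15}$$
We take the constants large enough that $r\ge\varepsilon+K\Lambda$ and $r^2\ge\Lambda$. For small $c_0$, we have $h_0\le H/2$.

*Step 2: drift along the symmetry.* Fix $j$, and put
$$U=\sum_{e\in u_j}p_e,\qquad W=\sum_{e\in v_j}p_e,\qquad J_j=\eta^2(U-W).$$
Up to entrywise factors $1+O(D)$, the pair $(u_j,v_j)$ equals $(su_j^*,v_j^*/s)$ for some $s$. Hence $UW$ is comparable to $\eta^{-2}$, and $\min(U,W)=O(1/\eta)$. For $e\in v_j$, it follows that
$$\frac1{p_e}=\frac{\gamma R\,\eta^2U\,(1+O(D))}{(w_e^*)^2\|u_j^*\|^2},\qquad\eta^2U=\max(J_j,0)+O(\eta).\tag{16}$$
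The symmetric formulas hold for $e\in u_j$, with $W$, $v_j^*$, and $-J_j$. Coordinates outside the $m$ pairs have $p_e$ comparable to $1/\eta$. In particular,
$$\lambda+\eta^2\|p\|_\infty\le C\Bigl(\eta+\sum_j|J_j|\Bigr).\tag{17}$$

Let $\phi_j(J)=\kappa_j^+J$ for $J\ge0$, and $\phi_j(J)=\kappa_j^-J$ for $J<0$. Take the inner product of (5) with $b_j$. Using $\langle b_j,\nabla f\rangle=0$, Lemma 1, and (16), we obtain
$$\mathbb E_h\Delta J_j=\eta^2\bigl[2\varepsilon\delta_j-\phi_j(J_j)+O(\eta+K\Lambda r)\bigr]\qquad(h_0\le h<n).$$
Set $\tilde J_j=J_j-\eta^2\langle b_j,Z_{\eta^2}\rangle=J_j+O(\eta\sqrt L)$. By (13),
$$\Delta\tilde J_j=\eta^2\bigl[2\varepsilon\delta_j-\phi_j(\tilde J_j)+O(\eta\sqrt L+K\Lambda r)\bigr].$$
Without the error term, the solution starting at zero is
$$\bar J_j^h=\frac{2\varepsilon\delta_j}{\kappa_j}\bigl(1-(1-\kappa_j\eta^2)^h\bigr).$$
Up to time $h_0$, both $J_j$ and $\bar J_j$ are $O(\eta L)$, since $J_j^0=O(\eta)$ and their increments are $O(\eta^2)$. After that time, we use that $J\mapsto J-\eta^2\phi_j(J)$ contracts by a factor $1-c\eta^2$. Together these give
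$$|J_j^h-\bar J_j^h|\le C(\eta L+K\Lambda r)\qquad(h\le n).\tag{18}$$

Since $|\bar J_j^h|\le C\chi\varepsilon$, (17) gives $\lambda\le C'\Lambda(1+Kr)$, with $C'$ independent of $K$. Take $K=3C'$, and then $c_0$ so small that $Kr\le1$. Neither stopping condition holds at time $n$, so $n=H$.

*Step 3: from effective learning rates to loss.* The minimizer defining $V$ is determined by $\langle b_j,p^g\rangle=\langle b_j,p\rangle$ for all $j$. Implicit differentiation gives
$$\nabla V=2z,\qquad\nabla^2V=\operatorname{diag}(1/p_e)-\sum_j\frac{b_jb_j^\top}{\sum_{e\in u_j\cup v_j}p_e^g}.$$
Each denominator in the last sum is at least $c/\eta$, by the inequality of arithmetic and geometric means. Invariance and (8) give $\langle z,\nabla f(y)\rangle=2f(y)+O(D^3)$. Expanding $V$ to second order and using (7) and (14), we find
$$\mathbb E_h\Delta V=-8f(y)+2\sum_e\frac{\sigma_e^2}{p_e}+O(r^3+\varepsilon r+\eta)\qquad(h\ge h_0).$$
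By (16) and (18),
$$\sum_e\frac{\sigma_e^2}{p_e}=\sum_j|\phi_j(J_j)|+O(\eta+\Lambda r)=4\mathcal E(\eta^2h)+O(\eta L+r^3).$$

Sum over $h_0\le h<H$ and divide by $H$. By (8) and (17), the endpoint values of $V$ contribute $O(\Lambda r^2/(\eta^2H))=O(r^3)$. The martingale part contributes $O(\sqrt{L/H})=O(\eta\sqrt L)$. The omitted rounds $h<h_0$ contribute $O(h_0/H)=O(\eta L)$. Therefore
$$\frac1H\sum_{h<H}\bigl[f(y^h)-\mathcal E(\eta^2h)\bigr]=O(r^3+\varepsilon r+\eta L).\tag{19}$$
Substituting $r=O(\varepsilon+\chi\sqrt{\varepsilon L}+\sqrt\eta\,L)$ proves (12). ∎

In particular, if $\varepsilon L^3\to0$, $\eta L^2/\varepsilon\to0$, and $\eta^2H\to\infty$, then with probability tending to one,
$$\frac1H\sum_{h<H}\bigl[F(w^h)-F(w^*)\bigr]=\frac\varepsilon2\sum_{j=1}^m\Bigl|\sum_i(\pi_i-\rho_i)q_{ij}\Bigr|+o(\varepsilon).\tag{20}$$
The learning rate and the noise level affect only how quickly this value is approached.

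If $\rho=\pi$, the average excess loss is $O(\varepsilon^2+\eta L^2)$, however far the common weights are from uniform. The same holds for arbitrary weights when $m=0$. The first-order floor thus needs both the mismatch and the symmetry.

When $\chi=1$, Theorem 1 restricts the horizon to $\log H\le c_0/\varepsilon$. Part (b) below has no such restriction.

**Theorem 2.** *Let Assumptions 1–3 hold, with some $\delta_j\neq0$. There are $c,c_1>0$ such that, if $\varepsilon\le c_1$, $\eta L\le c_1\varepsilon$, and $\eta^2H\ge t_0$, each of the following holds with probability at least $1-1/H$.*

*(a) If $\|w^0-w^*\|\le c_1$ and $\varepsilon L\le c_1$, then*
$$\frac1H\sum_{h<H}\Bigl[\gamma\|\nabla_{w_{\rm b}}F(w^h)\|^2+R\|\nabla_{w_{\rm p}}F(w^h)\|^2\Bigr]\ge\frac{c\,\varepsilon^2}\eta.$$

*(b) If $w^0=w^*$, then $F(w^h)-F(w^*)\ge c\,\varepsilon$ for some $h\le H$.*

*Proof.* We use the event and notation of the previous proof.

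(a) Let $\Gamma^h$ be the summand, so that $\eta\Gamma^h=\sum_e(\partial_ef)^2/p_e$. Here $\lambda=O(\varepsilon)$ and $\Delta y_e=-G_e/p_e+O(p_e^{-2})$. For $h\ge h_0$, Taylor expansion and Lemma 1 give
$$\mathbb E_h\Delta f=-\eta\Gamma^h+\tfrac12\mathbb E_h[\Delta y^\top Q\,\Delta y]+O(r\varepsilon^2).$$

Suppose that $\delta_j>0$, the other sign being symmetric. Choose $e\in v_j$ with $\sigma_e>0$, and any $e'\in u_j$. For $h\ge H/2$, (18) gives $J_j\ge c\varepsilon$. Then (16) gives $1/p_e\ge c\varepsilon$ and $1/p_{e'}=O(\eta)$. The functional $y_e+y_{e'}$ vanishes on $\ker Q$, so by (7),
$$\mathbb E_h[\Delta y^\top Q\,\Delta y]\ge c\,\mathbb E_h(\Delta y_e+\Delta y_{e'})^2\ge c\varepsilon^2.$$
Summing over $H/2\le h<H$ and bounding the endpoint and martingale terms yields
$$\frac\eta H\sum_{h<H}\Gamma^h\ge c\varepsilon^2-C\bigl(r\varepsilon^2+\eta^2+\varepsilon\eta\sqrt L\bigr).$$
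For small $c_1$, the right side is at least $c\varepsilon^2/2$.

(b) If $f(y^h)>\varepsilon$ for some $h\le n$, we are done. Otherwise $D\le r:=C\sqrt\varepsilon<r_0$ for all $h\le n$. This replaces (15), with $h_0=0$. Steps 2 and 3 then apply up to (19), since they do not use the smallness of $\Lambda L$. Thus $n=H$, and the average of $f$ is at least $c\varepsilon-C(\varepsilon^{3/2}+\eta L)\ge c\varepsilon/2$. ∎

For fixed small $\varepsilon$, part (b) covers the usual tuning $\eta=\sqrt{t_0/H}$ as $H\to\infty$. With matched weights and the same start, Step 1 instead keeps every iterate's excess loss at $O(\varepsilon^2+\eta L^2)$.

The quantity in part (a) is the convergence measure of [1, Theorem 1], whose bound under this tuning is $O(\varepsilon^2+H^{-1/2})$. There is no contradiction. That theorem assumes global smoothness, which fails along the rescaling orbit of $w^*$.

## V. Evaluation

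We evaluate the formula analytically and report no experiments.

### A. Setting

Consider one ReLU neuron with loss $\frac12(v\max(uX,0)-Y)^2$, where $u$ is on the client and $v$ is on the PS. Under $P_i$, let $X$ be uniform on $\{1,3\}$ and $Y$ uniform on $\{0,2\}$, with covariance $t_i\in[-1,1]$. All clients have the same label distribution, so every activation set passes the KL test of CoASFL.

For $u>0$,
$$F_i=\tfrac52(uv)^2-(2+t_i)uv+1.$$
Let $\bar t$ be the mean of the $t_i$. Assumptions 1–3 hold at any positive $(u^*,v^*)$ with $u^*v^*=(2+\bar t)/5$. Indeed, the loss is a polynomial nearby, the Hessian has rank one, and both partial derivatives of $\ell$ are nonzero when $Y=0$. Since $q_{i1}=u^*v^*(\bar t-t_i)$, we obtain
$$\delta_1=\frac{2+\bar t}5\sum_i(\rho_i-\pi_i)\,t_i.\tag{21}$$

### B. Necessity of Matching

**Corollary 1.** *The first-order floor in (20) vanishes on every instance satisfying Assumptions 1–3 if and only if $\rho=\pi$. Otherwise it is at least $\varepsilon\|\rho-\pi\|_1/10$ on an instance with identical label distributions.*

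*Proof.* If $\rho=\pi$, all $\delta_j$ vanish. Otherwise take $t_i=\operatorname{sign}(\rho_i-\pi_i)$ in (21), and use $2+\bar t\ge1$. ∎

### C. Effect of the Aggregation Rule

Take two clients with $t=(1,-1)$ and no merging. The floor is then $\frac25\varepsilon|\rho_1-\pi_1|$. CoASFL uses
$$A_i\propto\frac{\tau_i}{\tau_i+1}\cdot\frac1{1+\zeta_i/R},$$
where the progress gap $\zeta_i$ is the average number of other clients' updates preceding an update of client $i$.

We compare two rounds. The first repeats the order $(1,2)$ ten times, giving $\pi_1=1/2$ and $\zeta=(4.5,5.5)$. The second repeats $(1,1,2)$ ten times, giving $\pi_1=2/3$ and $\zeta=(4.5,11)$.

| Aggregation rule | Equal speeds: $\rho_1$ | Floor$/\varepsilon$ | Unequal speeds: $\rho_1$ | Floor$/\varepsilon$ |
|---|---|---|---|---|
| Sample count, $A_i\propto\tau_i$ | $1/2$ | $0$ | $4/5$ | $\approx0.053$ |
| Unbiased bottom, $A_i\propto1/\tau_i$ | $1/2$ | $0$ | $1/2$ | $\approx0.067$ |
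| CoASFL | $51/100$ | $0.004$ | $3608/5057$ | $\approx0.019$ |
| Matched, (3) | $1/2$ | $0$ | $2/3$ | $0$ |

With unequal speeds, CoASFL removes about two thirds of the floor of sample-count weighting. The rule that makes the bottom model exactly unbiased is the worst of the four. With equal speeds, the progress-gap factor creates a small floor that plain averaging does not have.

## VI. Related Work

SplitFed [2] introduced SFL, and MergeSFL [3] and GAS [4] rebalance the activations seen by the PS. Han et al. [5] prove convergence rates under global smoothness, with partial participation corrected by inverse probabilities. Liang et al. [8] study stability and generalization with equal client weights. The update model and the vectors $\pi,\rho$ used here come from Cheng et al. [1].

Wang et al. [6] identified the objective inconsistency caused by unequal local work and proposed the normalization $A_i\propto1/\tau_i$. In their setting, all layers share one weighting. Their residual, like that for general biased SGD [7], is quadratic in the gradient bias. Theorem 1 identifies a larger term that these bounds do not contain, together with its exact coefficient.

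For a single objective, Du et al. [9] showed that gradient flow conserves $\|u_j\|^2-\|v_j\|^2$. Kunin et al. [10] studied how finite steps and weight decay break this law. Leroy et al. [13] interpret rescalings as per-block learning rates.

The closest work is that of Ziyin et al. [11], [12], who show that SGD moves along a symmetry until the gradient noise of the two sides balances. The restoring term $\phi_j$ in Step 2 is their effect. Step 3 is a finite-time version of Yaida's stationary fluctuation–dissipation relation [14]. An equilibrium effective learning rate also arises in normalized networks with weight decay [15], where it vanishes with $\eta$. What is new here is the forcing term $2\varepsilon\delta_j$, the resulting $\eta$-independent loss, and the proof that the discrete algorithm follows (4).

Our tools also have precedents. Passing to squared weights is the standard link between gradient descent and mirror descent [16]. The function $V$ is the entropy of Horn and Jackson [17], and (8) rests on Stewart's sign-pattern argument for scaled projections [18].

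## VII. Conclusion

At a ReLU split layer, a disagreement between the client weights of the two partitions has a first-order cost in the heterogeneity, while a shared bias has a second-order cost. We determined this cost and showed that matched aggregation removes it.

The results are local and concern small $\varepsilon$, constant learning rates without weight decay, and horizons of order $\eta^{-2}$ or longer. Assumption 3 excludes interpolating minima and continuous symmetries away from the split layer, such as those of deep all-ReLU networks and transformers. The floor in those cases remains open.
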